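# The optimal size of dynamic programming trees for monotone and other convex classes of controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree structure algorithms solve finite horizon optimal control problems without a grid in the state space, but the number of branches grows exponentially with the number of time steps. One remedy is to restrict the controls, for instance to monotone ones. We determine how much any convex restriction saves in the worst case. We consider time-discrete control-affine systems of arbitrary dimension, with a non-expansive linear part, bounded control fields, and nonlinear terms and state costs whose derivatives are bounded and Lipschitz. For every compact convex class $\mathcal U$ of uniformly bounded controls, we count the branches along which the data must be evaluated to find a globally $\varepsilon$-optimal control. Up to a constant power, this number is the largest volume of an orthogonal projection of $\mathcal U/\sqrt\varepsilon$. On sufficiently fine time grids it is $\exp(\Theta(\varepsilon^{-1/3}))$ for monotone controls and $\exp(\Theta(\varepsilon^{-1}))$ for unrestricted ones. In these two cases, if the control cost is convex, the bound is attained by a randomized algorithm that solves one convex program per sampled branch. The constants do not depend on the state dimension, the time step or the stiffness of the linear part.

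## 1 Introduction

Dynamic programming gives globally optimal controls for nonlinear systems through the Hamilton–Jacobi–Bellman equation. Grid-based schemes for this equation have a cost exponential in the state dimension, which rules them out for semidiscrete partial differential equations (PDEs). The Tree Structure Algorithm of Alla, Falcone and Saluzzi [2, 18] replaces the grid by the tree of controlled trajectories. The dimension disappears from the node count, but $M$ control values and $N$ time steps produce $M^N$ branches.

Kirsten and Saluzzi [12] couple this tree with multilinear model reduction and study several ways of pruning it. One of them is to admit only monotone controls, a class that models irreversible decisions [3, 5]. They show that the tree then has $\binom{M+N}{N}$ nodes. This is polynomial in $N$ for fixed $M$, but convergence requires both parameters to grow. The usual first order choice $M\approx N\approx1/\varepsilon$ gives about $4^{1/\varepsilon}$ nodes. This raises a general question: **once the controls are restricted to a given class, how many branches are needed?**

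Earlier results address parts of this question. Houska and Chachuat [10] give run-time bounds for complete search in Hilbert space under regularity conditions on the cost and the constraints. Akian, Gaubert and Liu [1] obtain a mild dependence on the accuracy under strong convexity-type assumptions, with a factor exponential in the dimension. Zuyev, Feng and Benner [23] estimate widths of reachable sets through widths of the control class. Deshpande and How [7] bound the size of covering trees from below by packing numbers of trajectories. We know of no matching dimension-free bounds for monotone controls, and of no characterization valid for general classes.

We answer the question for all convex classes. The relevant quantity is
$$
W(\varepsilon)=\max_{k\ge0}\ \max_{\operatorname{rank}P=k}\ \operatorname{vol}_k\big(P\,\mathcal U/\sqrt\varepsilon\big),
$$
where $P$ runs over the orthogonal projections of the discrete $L^2$ space of controls. For control-affine problems satisfying hypotheses (H1)–(H2) below, we prove the following.

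- The worst-case number of branches needed by the best algorithm is $W(\varepsilon)$, up to a constant power (Theorem 4.2). The upper bound comes from a multilevel geometric pruning. The lower bound holds for all randomized algorithms.
- Given a suitable finite net of the control class and a convex control cost, a randomized pruning finds a nearly optimal control by solving only convex programs (Theorem 5.3).
- For monotone controls and $N\ge\varepsilon^{-1/3}$, this pruning uses $\exp(O(\varepsilon^{-1/3}))$ branches. The exponent cannot be improved, even for a discretized advection equation with a nonconvex final cost (Theorem 6.1 and Proposition 6.2).

These are worst-case statements for the time-discrete problem, uniform in the time step. For subclasses with more structure, such as parabolic smoothing or a fixed strongly convex control cost, the upper bounds remain valid but need not be sharp. For a general convex class we count evaluations of the data, not arithmetic operations.

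Several tools come from other fields. The volumes in $W$ are the volume numbers of convex geometry [16]. We compare them with packing numbers through the Wills functional [9, 20], whose coding interpretation is developed by Mourtada [14]. The passage to nonlinear dynamics adapts a telescoping argument of Artstein, Milman and Szarek [4]. The randomized method combines white-noise rollouts, as in path integral control [11], with the Gaussian shift argument of small ball theory [13] and a search along negative eigendirections, as in indefinite quadratic programming [22].

Section 2 describes the problem. Section 3 constructs the multilevel pruning, and Section 4 proves the complexity bound. Section 5 presents the randomized pruning, and Section 6 applies the results to monotone and unrestricted controls.

## 2 The optimal control problem

We normalize the horizon to one and put $\Delta t=1/N$ and $t_j=j\Delta t$. The state $y^j\in\mathbb R^n$ evolves according to
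$$
y^{j+1}=S\big(y^j+\Delta t\,f_j(y^j,u^j)\big),\qquad y^0=x,\qquad f_j(y,u)=F_j(y)+G_j(y)u. \tag{2.1}
$$
Here $G_j$ has columns $G_{j,1},\dots,G_{j,m}$. The choice $S=(I-\Delta tL)^{-1}$ gives the semi-implicit scheme of [12] for $\dot y=Ly+f$, and $S=e^{\Delta tL}$ gives an exponential scheme.

Controls belong to the Euclidean space
$$
\mathcal E=(\mathbb R^m)^N,\qquad \|u\|^2=\Delta t\sum_{j=0}^{N-1}|u^j|^2 .
$$
The admissible class is a nonempty compact convex set $\mathcal U\subset\mathcal E$ whose elements satisfy $|u^j|\le1$ for all $j$. We write $y_u$ for the solution of (2.1) and define
$$
J(u)=\Delta t\sum_{j=0}^{N-1}\ell_j(y_u^j)+g(y_u^N)+\gamma(u),\qquad V=\min_{\mathcal U}J .
$$
The control cost $\gamma$ is any continuous function on $\mathcal U$. The other data are continuously differentiable and satisfy, for some $\Lambda\ge1$, the following conditions.

**(H1)** We have $\|S\|\le1$ and $\Delta t\sum_j\sup_y\|G_j(y)\|_F^2\le\Lambda^2$. Moreover, $\|DF_j(y)\|\le\Lambda$ and $\sum_\alpha\|DG_{j,\alpha}(y)\|^2\le\Lambda^2$ for all $j,y$.

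**(H2)** For $|u|\le1$, the map $D_yf_j(\cdot,u)$ is $\Lambda$-Lipschitz. The gradients $\nabla\ell_j$ and $\nabla g$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.

For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm in orthonormal bases. By (H1), $f_j(\cdot,u)$ is $2\Lambda$-Lipschitz for $|u|\le1$. Throughout, $C,C_0,C_1$ denote positive constants depending **only on $\Lambda$**.

*Remark 2.1.* Both choices of $S$ above are non-expansive when the logarithmic norm of $L$ is nonpositive, however large $\|L\|$ is. Consider a Fourier–Galerkin discretization of an advection–diffusion equation on the $d$-dimensional torus, with a polynomial reaction term and smooth additive or bilinear control terms. Use the $H^s$ norm with $s>d/2$. If the admissible trajectories stay in a fixed ball, a smooth cut-off outside that ball gives (H1)–(H2) for quadratic costs, with $\Lambda$ independent of the number of modes. Nonlinear convection loses a derivative and is not covered uniformly in the mesh.

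### 2.1 Dynamic programming on a tree structure

A tree algorithm evaluates the dynamics and the costs along each of its branches, and then minimizes over what it has computed. We measure its size in a way that also applies to other algorithms.

A *sweep* consists of points $z^0,\dots,z^N\in\mathbb R^n$, chosen adaptively. It returns the values and first derivatives of $F_j,G_j,\ell_j$ at $z^j$ for $j<N$, and those of $g$ at $z^N$. Each branch of a tree costs at most one sweep. The points need not form a trajectory.

An algorithm knows $x,S,\gamma,\mathcal U,\Lambda$ and has access to the remaining data through sweeps. Let $\operatorname{Comp}(\varepsilon)$ be the smallest number of sweeps with which a randomized algorithm can, for every problem satisfying (H1)–(H2) in every dimension $n$, return with probability at least $2/3$ a control $u\in\mathcal U$ with $J(u)\le V+\varepsilon$.

### 2.2 Notation and convex geometry

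A set is *$\delta$-separated* if its mutual distances exceed $\delta$. Let $w_k$ be the largest $k$-dimensional volume of an orthogonal projection of $\mathcal U$ of rank $k$, with $w_0=1$ and $w_k=0$ for $k>mN$. Then
$$
W(\varepsilon)=\max_{k\ge0}w_k\,\varepsilon^{-k/2}\ge1,\qquad w_1=\operatorname{diam}\mathcal U .
$$
The volume $\omega_k$ of the unit ball in $\mathbb R^k$ satisfies
$$
4/k\le\omega_k^{2/k}\le2\pi e/k. \tag{2.2}
$$

We use two classical facts about a nonempty compact convex set $K\subset\mathbb R^D$. First, by Alexandrov's inequality [19], for $1\le l\le D$ the mean volume of the $l$-dimensional projections of $K$ is at least $\omega_l(\operatorname{vol}_D(K)/\omega_D)^{l/D}$. Consequently $(w_k/\omega_k)^{1/k}$ is nonincreasing in $k$.

Second, let $\varphi_s$ be the density of $\mathcal N(0,s^2I_D)$, and let $\Gamma_l$ be an $l\times D$ standard Gaussian matrix. Then
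$$
\int_{\mathbb R^D}\max_{x\in K}\varphi_s(y-x)\,dy=1+\sum_{l=1}^D\frac{\mathbb E\operatorname{vol}_l(\Gamma_lK)}{l!\,\omega_l\,s^l}. \tag{2.3}
$$
This combines Hadwiger's formula $\int e^{-\pi\operatorname{dist}(y,K)^2}dy=\sum_l V_l(K)$ for the intrinsic volumes [9] with Tsirelson's formula $V_l(K)=(2\pi)^{l/2}\,\mathbb E\operatorname{vol}_l(\Gamma_lK)/(l!\,\omega_l)$ [20].

## 3 Pruning techniques

### 3.1 Linear images of the control class

We first check that constant factors in the accuracy change $W$ only by a constant power.

**Lemma 3.1.** *For each $a\ge1$ there is $C_a$, depending only on $a$, such that $W(\varepsilon/a)\le(2W(\varepsilon))^{C_a}$ for all $\varepsilon>0$.*

*Proof.* Let $k$ attain the maximum in $W(\varepsilon/a)$. If $k\le5a$, then $W(\varepsilon/a)\le a^{5a/2}W(\varepsilon)$. Otherwise let $l=\lfloor k/(5a)\rfloor\ge k/(10a)$. Alexandrov's inequality and (2.2) give
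$$
w_l^{1/l}\ge w_k^{1/k}\sqrt{k/(5l)}\ge\sqrt a\,w_k^{1/k}.
$$
Hence $W(\varepsilon)\ge W(\varepsilon/a)^{l/k}\ge W(\varepsilon/a)^{1/(10a)}$. ∎

**Lemma 3.2.** *Let $\delta>0$.*

*(i) If $B:\mathcal E\to\mathbb R^D$ is linear and $\|B\|_F\le1$, every $\delta$-separated subset of $B\mathcal U$ has at most $16\,W(\delta^2/6)^2$ points.*

*(ii) For some such $B$, there is a $\delta$-separated subset of $B\mathcal U$ with at least $W(18\delta^2)$ points.*

*Proof.* (i) Let $x_1,\dots,x_p\in K=B\mathcal U$ be $\delta$-separated, and put $s^2=\delta^2/(8\log 2p)$. A Gaussian vector with mean $x_i$ and covariance $s^2I$ falls outside the open Voronoi cell of $x_i$ with probability at most $p\,e^{-\delta^2/(8s^2)}=1/2$. The cells are disjoint, so the left side of (2.3) is at least $p/2$.

The map $\Gamma_lB$ factors through the orthogonal projection onto its row space. By Hadamard's inequality, $\operatorname{vol}_l(\Gamma_lB\mathcal U)$ is at most $w_l$ times the product of the norms of its rows. The rows are independent, and each has expected norm at most $\|B\|_F\le1$. Thus, with $\varepsilon=\delta^2/6$,
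$$
\mathbb E\operatorname{vol}_l(\Gamma_lK)\le w_l\le W(\varepsilon)\,\varepsilon^{l/2}.
$$
Log-convexity of the Gamma function gives $l!\,\omega_l\ge\pi^{l/2}\sqrt{l!}$. The Cauchy–Schwarz inequality gives $\sum_{l\ge0}b^l/\sqrt{l!}\le\sqrt2\,e^{b^2}$. We apply this with $b^2=\varepsilon/(\pi s^2)\le\frac12\log2p$ and obtain
$$
p/2\le W(\varepsilon)\sqrt2\,\sqrt{2p}.
$$
This is the claim.

(ii) Let a projection $P$ of rank $k$ attain $W(18\delta^2)$. The case $k=0$ is trivial. Otherwise take $B=P/\sqrt k$, with values in the range of $P$. If a maximal $\delta$-separated subset of $B\mathcal U$ has $p$ points, the closed balls of radius $\delta$ around them cover $B\mathcal U$. Therefore $p\,\omega_k\delta^k\ge k^{-k/2}w_k$, and (2.2) finishes the proof. ∎

### 3.2 Multilevel geometric pruning

For a sequence $z=(z^0,\dots,z^N)$, let $\Psi(z,u)=\hat y$ solve
$$
\hat y^{j+1}=S\big(\hat y^j+\Delta t\,f_j(z^j,u^j)\big),\qquad\hat y^0=x .
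$$
Then $y_u=\Psi(y_u,u)$. The map $\Psi(z,\cdot)$ is affine and is determined by one sweep. Its linear part is
$$
(R_zv)^j=\Delta t\sum_{i<j}S^{j-i}G_i(z^i)v^i .
$$
With $\lambda=(48\Lambda)^2$, we equip sequences with the Euclidean norm
$$
\|z\|_*^2=\Delta t\sum_{j<N}e^{-2\lambda t_j}|z^j|^2+e^{-2\lambda}|z^N|^2 .
$$
For all sequences $z,\tilde z$ and all $u\in\mathcal U$,
$$
\|\Psi(z,u)-\Psi(\tilde z,u)\|_*\le\tfrac1{24}\|z-\tilde z\|_*,\qquad\|R_z\|_F^2\le2\Lambda^2. \tag{3.1}
$$
Indeed, the $j$-th entry of the difference has norm at most $2\Lambda\Delta t\sum_{i<j}|z^i-\tilde z^i|$. By Cauchy–Schwarz this is at most $2\Lambda(2\lambda)^{-1/2}e^{\lambda t_j}\|z-\tilde z\|_*$, which gives the first bound. For the second, the unit vector of $\mathcal E$ with time index $i$ and component $\alpha$ has an image of squared norm at most $2\Delta t|G_{i,\alpha}(z^i)|^2$. We sum over $i$ and $\alpha$.

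The pruning below alternates one application of $\Psi$ with a merging of nearby trajectories, at decreasing thresholds.

**Proposition 3.3.** *Assume (H1) and let $\delta>0$. With at most $(2W(\delta^2))^C$ sweeps, one can cover $\mathcal U$ by at most $(2W(\delta^2))^C$ compact convex cells, and attach to each cell a sequence $z$ such that $\|y_u-z\|_*\le\delta$ for every $u$ in the cell.*

*Proof.* Put $\delta_\nu=12^{-\nu}\Lambda\operatorname{diam}\mathcal U$, and let $\bar\nu\ge0$ be the first index with $2\delta_{\bar\nu}\le\delta$.

*Construction.* A cell $\mathcal C$ of generation $\nu$ carries a sequence $z$ and a seminorm $|\cdot|_\nu$ on $\mathcal E$, and satisfies
$$
\|y_u-z\|_*\le2\delta_\nu\qquad(u\in\mathcal C). \tag{3.2}
$$
The root is $\mathcal U$, with the zero seminorm and $z=y_{u_0}$ for any $u_0\in\mathcal U$. By (3.1),
$$
\|y_u-z\|_*\le\tfrac1{24}\|y_u-z\|_*+\sqrt2\Lambda\|u-u_0\|,
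$$
so (3.2) holds at the root. If $\bar\nu=0$ we are done.

Given a cell $\mathcal C$ of generation $\nu-1$ with sequence $z$, perform a sweep at $z$ and define
$$
|v|_\nu^2=36\,|v|_{\nu-1}^2+\delta_\nu^{-2}\|R_zv\|_*^2 .
$$
Choose a maximal $1$-separated set $X\subset\mathcal C$ for this seminorm. Each $c\in X$ defines a child $\{u\in\mathcal C:|u-c|_\nu\le1\}$, which carries the sequence $\Psi(z,c)$ and the seminorm $|\cdot|_\nu$. The children cover $\mathcal C$. For $u$ in the child defined by $c$,
$$
\|y_u-\Psi(z,c)\|_*\le\tfrac1{24}\|y_u-z\|_*+\|R_z(u-c)\|_*\le2\delta_\nu .
$$
Thus (3.2) is preserved. We stop at generation $\bar\nu$.

*Counting the cells.* Along a chain of cells from the root to a leaf, let $X_1,\dots,X_{\bar\nu}$ be the separated sets used. A descent that picks each child uniformly at random reaches this leaf with probability $1/\prod_\nu|X_\nu|$. The number of leaves is therefore at most the largest such product.

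Fix a chain, and with it the seminorms. Let $Y_0$ be a single point of $\mathcal U$, and set
$$
Y_1=X_1,\qquad Y_2=X_2,\qquad Y_\nu=\tfrac12Y_{\nu-2}+\tfrac12X_\nu\quad(\nu\ge3).
$$
By convexity, $Y_\nu\subset\mathcal U$. We claim that $Y_\nu$ is $\frac12$-separated for $|\cdot|_\nu$, and that $|Y_\nu|=|Y_{\nu-2}|\,|X_\nu|$ for $\nu\ge3$.

Argue by induction, and take distinct pairs $(b,c),(b',c')\in Y_{\nu-2}\times X_\nu$. If $b=b'$, their midpoints are at distance $\frac12|c-c'|_\nu>\frac12$. If $b\ne b'$, then $|b-b'|_{\nu-1}\ge6|b-b'|_{\nu-2}>3$. Also $|c-c'|_{\nu-1}\le2$, since $c$ and $c'$ lie in one cell of generation $\nu-1$. The midpoints are then more than $\frac12$ apart for $|\cdot|_{\nu-1}$, and hence for $|\cdot|_\nu$. This proves the claim.

It follows that $\prod_\nu|X_\nu|=|Y_{\bar\nu}|\,|Y_{\bar\nu-1}|$, and both sets are $\frac12$-separated for $|\cdot|_{\bar\nu}$. This seminorm has the form $|Bv|$ for a linear map $B$. Since $\delta_{\bar\nu}>\delta/24$,
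$$
\|B\|_F^2\le\sum_{\nu=1}^{\bar\nu}36^{\bar\nu-\nu}\,\frac{2\Lambda^2}{\delta_\nu^2}\le\frac{8\Lambda^2}{3\delta_{\bar\nu}^2}\le\Big(\frac{40\Lambda}\delta\Big)^2 .
$$
By Lemma 3.2(i), there are at most $256\,W(\delta^2/C)^4$ leaves. No generation has more cells than this, and each cell needs one sweep. Finally, $\operatorname{diam}\mathcal U\le\delta W(\delta^2)$ gives $\bar\nu\le1+\log(2\Lambda W(\delta^2))$. Lemma 3.1 completes the proof. ∎

The geometric pruning of [2, 18] retains nodes that are separated by a given threshold. The next result gives the worst-case number of such nodes.

**Corollary 3.4.** *Under (H1), every $\delta$-separated subset of $\{y_u^N:u\in\mathcal U\}$ has at most $(2W(\delta^2))^C$ points. For some system satisfying (H1), with $S=I$, $F_j=0$ and state-independent $G_j$, there is such a subset with at least $W(18\delta^2)$ points.*

*Proof.* Apply Proposition 3.3 with threshold $e^{-\lambda}\delta/2$. Final states coming from one cell are at most $\delta$ apart, and Lemma 3.1 gives the upper bound.

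For the lower bound, write the map of Lemma 3.2(ii) as $Bu=\Delta t\sum_jG_ju^j$. Then $\Delta t\sum_j\|G_j\|_F^2=\|B\|_F^2\le1$, and $y_u^N=Bu$ when $x=0$. ∎

## 4 A sharp complexity bound

The lower bound uses the classical method of hiding a small well in the cost [15].

**Lemma 4.1.** *Let $0<\varepsilon\le1/2$. Suppose that a system satisfying (H1), with $F_j=0$ and state-independent $G_j$, reaches $p$ final states that are $\sqrt{96\varepsilon}$-separated. Take $\ell_j=0$ and $\gamma=0$. Any algorithm that finds an $\varepsilon$-optimal control with probability at least $2/3$, for every $g$ allowed by (H2), needs at least $p/3-1$ sweeps. The same holds for approximating $V$ within $\varepsilon$.*

*Proof.* Let $x_1,\dots,x_p$ be these states, and put
$$
g_i(y)=-3\varepsilon\Big(1-\frac{|y-x_i|^2}{24\varepsilon}\Big)_+^2 .
$$
The supports are disjoint, and each $\nabla g_i$ is bounded by $1$ and is $1$-Lipschitz. The value is $-3\varepsilon$ for $g_i$ and $0$ for $g=0$.

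Fix the random seed and run an algorithm with at most $Q$ sweeps on $g=0$. Its queries meet at most $Q$ supports. For every other index $i$, its run on $g_i$ is identical. The control it returns is $\varepsilon$-optimal for at most one $g_i$. Averaging over $i$ and the seed gives $(Q+1)/p\ge2/3$.

If the algorithm returns a value, that value cannot be correct for both $0$ and $g_i$. For each $i$, the two runs must therefore differ with probability at least $1/3$. This gives $Q/p\ge1/3$. ∎

**Theorem 4.2.** *There is $C=C(\Lambda)$ such that, for all $N,m$, every compact convex class $\mathcal U$ as in Section 2, and $0<\varepsilon\le1/2$, the worst-case complexity over problems satisfying (H1)–(H2) obeys*
$$
\tfrac16\,W(\varepsilon)^{1/C}-1\ \le\ \operatorname{Comp}(\varepsilon)\ \le\ \big(2W(\varepsilon)\big)^C .
$$
*The upper bound is attained by a deterministic algorithm that also computes $V$ within $\varepsilon$. The lower bound also holds for computing $V$ alone.*

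*Proof.* Corollary 3.4 and Lemma 4.1 give the lower bound $W(1728\varepsilon)/3-1$. By Lemma 3.1, $W(1728\varepsilon)\ge W(\varepsilon)^{1/C}/2$.

For the upper bound, apply Proposition 3.3 and perform one more sweep at the sequence $z$ of each cell. For $u$ in that cell, define $\tilde y^0=x$ and
$$
\tilde y^{j+1}=S\Big(\tilde y^j+\Delta t\big[f_j(z^j,u^j)+D_yf_j(z^j,u^j)(\tilde y^j-z^j)\big]\Big).
$$
By (H1)–(H2),
$$
|y_u^{j+1}-\tilde y^{j+1}|\le(1+2\Lambda\Delta t)\,|y_u^j-\tilde y^j|+\tfrac12\Lambda\Delta t\,|y_u^j-z^j|^2 .
$$
The discrete Gronwall lemma gives $\max_j|y_u^j-\tilde y^j|\le C\delta^2$.

Let $\tilde J(u)$ be the cost obtained by replacing $y_u$ with $\tilde y$, and $\ell_j,g$ with their first order Taylor polynomials at $z^j,z^N$. Then $|J-\tilde J|\le C\delta^2$ on the cell, and $\tilde J$ is known without further sweeps. Choose $\delta$ so that $C\delta^2=\varepsilon/2$. Minimize each model over its cell and keep the smallest minimum. The minimizer is $\varepsilon$-optimal, and the minimum is within $\varepsilon/2$ of $V$. Lemma 3.1 gives the stated number of sweeps. ∎

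## 5 A randomized pruning with convex subproblems

The algorithm above must construct separated sets, and its final models may be nonconvex when $G_j$ depends on the state. We now remove both difficulties when a finite net of $\mathcal U$ is available.

### 5.1 A quadratic upper model

Take any sequences $z$ and $q=(q^1,\dots,q^N)$ with $z^0=x$ and $q^N=\nabla g(z^N)$. Write $\bar q=\max_j|q^j|$. The defects in the state and adjoint equations are
$$
\begin{aligned}
d^j(u)&=S\big(z^j+\Delta tf_j(z^j,u^j)\big)-z^{j+1},&&0\le j<N,\\
s^j(u)&=\Delta t\nabla\ell_j(z^j)+\big(I+\Delta tD_yf_j(z^j,u^j)\big)^{\!\top}S^\top q^{j+1}-q^j,&&1\le j<N.
\end{aligned}
$$
We accumulate them by
$$
r^0=0,\quad r^{j+1}=Sr^j+d^j,\qquad\qquad\pi^N=0,\quad\pi^j=S^\top\pi^{j+1}+s^j,
$$
and put $\pi^0=0$. All these quantities are affine in $u$, and $r(u)=\Psi(z,u)-z$. Define
$$
\begin{aligned}
\mathcal L(z,u)&=\Delta t\sum_{j<N}\ell_j(z^j)+g(z^N)+\gamma(u)+\sum_{j<N}q^{j+1}\cdot d^j(u),\\
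E(u)&=\|r(u)\|_*^2+\|\pi(u)\|_*^2,\\
\mathcal Q(u)&=\mathcal L(z,u)+\sum_{j=1}^{N-1}s^j(u)\cdot r^j(u)+C_0(1+\bar q)E(u).
\end{aligned}
$$

**Lemma 5.1.** *Under (H1)–(H2), one can choose $C_0$ so that*
$$
J(u)\le\mathcal Q(u)\le J(u)+2C_0(1+\bar q)E(u)\qquad(u\in\mathcal U).
$$

*Proof.* Put $e=y_u-z$ and $\chi=e-r=y_u-\Psi(z,u)$. By (3.1), $\|\chi\|_*\le\|e\|_*/24$, so $\|e\|_*\le2\|r\|_*$.

Keep $q$ fixed and regard $\mathcal L$ as a function of $z$. We have $J(u)=\mathcal L(y_u,u)$, because a trajectory has no state defects. The gradient of $\mathcal L$ with respect to $z^j$ is $s^j$ for $1\le j<N$, and is zero for $j=N$. Taylor's formula gives
$$
\Big|J(u)-\mathcal L(z,u)-\sum_js^j\cdot e^j\Big|\le C(1+\bar q)\|e\|_*^2 .
$$
Next, $\chi^0=0$ and $|\chi^j-S\chi^{j-1}|\le2\Lambda\Delta t|e^{j-1}|$. Summation by parts yields
$$
\Big|\sum_js^j\cdot\chi^j\Big|=\Big|\sum_{j=1}^{N-1}\pi^j\cdot(\chi^j-S\chi^{j-1})\Big|\le C\|\pi\|_*\|e\|_* .
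$$
Together these estimates give $|J-\mathcal L-\sum_js^j\cdot r^j|\le C_0(1+\bar q)E$. ∎

Apart from $\gamma$, the only possibly nonconvex term of $\mathcal Q$ is $\sum_j s^j\cdot r^j$. Its homogeneous quadratic part is
$$
K(v)=\Delta t^2\sum_{i<j}(A_jv^j)\cdot\big(S^{j-i}G_i(z^i)v^i\big), \tag{5.1}
$$
where $A_j$ has columns $DG_{j,\alpha}(z^j)^\top S^\top q^{j+1}$. In particular $\|A_j\|_F\le\Lambda|q^{j+1}|$. Let $K=K_+-K_-$ be the spectral decomposition of this form on $\mathcal E$ into positive and negative parts.

**Lemma 5.2.** *The eigenvalues $\mu_1\ge\mu_2\ge\dots$ of $K_-$ satisfy $\mu_i\le\tau/i$, where $\tau=4\Lambda^2(1+\bar q^2)$.*

The proof is given in Appendix A.

### 5.2 The algorithm and its error bound

Let $0<\sigma\le1$, let $k\ge1$ be an integer, and let $\mathcal N\subset\mathcal E$ be a finite set with
$$
|\mathcal N|\le e^k,\qquad\operatorname{dist}(u,\mathcal N)\le\sigma\sqrt k\quad\text{for all }u\in\mathcal U. \tag{5.2}
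$$

**Algorithm 1 (randomized pruning).** Perform $\lceil8e^{5k}\rceil$ independent trials of the following steps, and return the candidate with the lowest cost $J$.

1. Choose $\bar u\in\mathcal N$ uniformly. Draw independent standard Gaussian vectors $\xi^j,\tilde\xi^j\in\mathbb R^m$.
2. Compute $z$ from (2.1) with the inputs $\bar u^j+\sigma\xi^j/\sqrt{\Delta t}$.
3. Compute $q$ backwards from $q^N=\nabla g(z^N)$, by requiring $s^j=0$ for the inputs $\bar u^j+\sigma\tilde\xi^j/\sqrt{\Delta t}$.
4. Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $K_-$, ordered as in Lemma 5.2. Draw $\phi=\sigma\sum_{i\le\min(k,mN)}\zeta_ie_i$, with independent standard Gaussian $\zeta_i$.
5. Minimize $\mathcal Q(u)+K_-(u-\bar u-\phi)$ over $\mathcal U$ to accuracy $\sigma^2$. The result is the candidate of this trial.

The noisy inputs need not be admissible, since they only select the point at which the model is built. The objective in step 5 is $\gamma$ plus a convex quadratic polynomial. Each trial takes two sweeps, including the evaluation of $J$, and linear algebra of size polynomial in $n,m,N$.

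**Theorem 5.3.** *Assume (H1)–(H2) and (5.2). With probability at least $2/3$, Algorithm 1 returns $u\in\mathcal U$ with $J(u)\le V+C\sigma^2$. If $\gamma$ is convex, all its subproblems are convex.*

*Proof.* Let $u_\star$ be optimal, and consider one trial. With probability at least $e^{-k}$, the vector $v=u_\star-\bar u$ satisfies $\|v\|^2\le k\sigma^2$. Condition on such a choice of $\bar u$.

*The sampled state and adjoint.* Let $\mathbb P$ be the joint law of the two noisy inputs. Let $\mathbb P_\star$ be their law when they are centered at $u_\star$ instead of $\bar u$. Under $\mathbb P_\star$,
$$
d^j(u_\star)=-\sigma\sqrt{\Delta t}\,SG_j(z^j)\xi^j,\qquad s^j(u_\star)=-\sigma\sqrt{\Delta t}\,A_j\tilde\xi^j .
$$
The first sequence consists of martingale differences. Since $\|S\|\le1$, we get $\mathbb E_\star|r^j(u_\star)|^2\le\Lambda^2\sigma^2$.

Given $z$, the second sequence consists of martingale differences in reversed time. The adjoint recursion gives
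$$
\mathbb E_\star\big[|q^j|^2\,\big|\,z,\tilde\xi^{j+1},\dots,\tilde\xi^{N-1}\big]\le\big((1+2\Lambda\Delta t)|q^{j+1}|+\Lambda\Delta t\big)^2+\sigma^2\Lambda^2\Delta t\,|q^{j+1}|^2 .
$$
Thus $(1+C\Delta t)^{j-N}(1+|q^j|^2)$ is a nonnegative supermartingale as $j$ decreases, with initial value at most $1+\Lambda^2$. In particular $\mathbb E_\star|q^j|^2\le C$, and hence $\mathbb E_\star|\pi^j(u_\star)|^2\le C\sigma^2$. By the maximal inequality for nonnegative supermartingales and Markov's inequality, the event
$$
\mathcal A=\{\bar q\le C_1,\ E(u_\star)\le C_1\sigma^2\}
$$
has $\mathbb P_\star(\mathcal A)\ge1/2$ for a suitable $C_1$.

In orthonormal coordinates of $\mathcal E$, each noisy input has covariance $\sigma^2I$. Therefore
$$
\mathbb E\big[(d\mathbb P_\star/d\mathbb P)^2\big]=e^{2\|v\|^2/\sigma^2}\le e^{2k}.
$$
By Cauchy–Schwarz, $\mathbb P(\mathcal A)\ge e^{-2k}/4$.

*The negative directions.* Condition now on $z$ and $q$, and let $v_i$ be the coordinates of $v$ in the basis $e_i$. Consider the event
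$$
\mathcal B=\big\{|\sigma\zeta_i-v_i|\le\sigma\sqrt{i/k}\ \text{ for all }i\le\min(k,mN)\big\}.
$$
For $0\le t\le1$ and $b\in\mathbb R$, symmetry of the Gaussian density gives
$$
\Pr(|\zeta-b|\le t)\ge e^{-b^2/2}\Pr(|\zeta|\le t)\ge e^{-b^2/2}\,t/e .
$$
Hence $\mathcal B$ has conditional probability at least $e^{-k/2}e^{-k}(k!/k^k)^{1/2}\ge e^{-2k}$. On $\mathcal B$, Lemma 5.2 yields
$$
K_-(v-\phi)\le\sum_{i\le k}\frac\tau i\cdot\frac{\sigma^2i}k+\frac\tau k\|v\|^2\le2\tau\sigma^2 .
$$

*Conclusion.* On $\mathcal A\cap\mathcal B$, Lemma 5.1 shows that the objective of step 5 at $u_\star$ is at most $V+C\sigma^2$. That objective dominates $J$ on $\mathcal U$, so the candidate has cost at most $V+(C+1)\sigma^2$. One trial thus succeeds with probability at least $e^{-5k}/4$. All trials fail with probability at most $e^{-2}<1/3$. ∎

## 6 Applications

We take $m=1$ and compare the classes
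$$
\mathcal U_{\rm mon}=\{0\le u^0\le\dots\le u^{N-1}\le1\},\qquad\mathcal U_{\rm all}=[0,1]^N .
$$

### 6.1 Monotone and unrestricted controls

**Theorem 6.1.** *There are $C$ and $\varepsilon_0>0$, depending only on $\Lambda$, such that for $\varepsilon\le\varepsilon_0$ the worst-case complexity under (H1)–(H2) satisfies*
$$
\begin{aligned}
\exp(\varepsilon^{-1/3}/C)&\le\operatorname{Comp}(\varepsilon)\le\exp(C\varepsilon^{-1/3})&&\text{for }\mathcal U_{\rm mon},\ N\ge\varepsilon^{-1/3},\\
\exp(\varepsilon^{-1}/C)&\le\operatorname{Comp}(\varepsilon)\le\exp(C\varepsilon^{-1})&&\text{for }\mathcal U_{\rm all},\ N\ge\varepsilon^{-1}.
\end{aligned}
$$
*The upper bounds hold for every $N$ and are attained by Algorithm 1 with explicit nets. If $\gamma$ is convex, the subproblems are convex programs over a simplex and a cube, respectively.*

*Proof. Lower bounds.* For $1\le k\le N$ put $h=\lfloor N/k\rfloor$, so that $h\Delta t\ge1/(2k)$. Let $\mathcal S_k$ be the set of admissible controls that are constant on each of the first $k$ blocks of $h$ steps, and equal to $1$ afterwards. It lies in a $k$-dimensional affine subspace, and
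$$
w_k\ge\operatorname{vol}_k\mathcal S_k\ge
\begin{cases}(2k)^{-k/2}/k!\ \ge\ (2k^3)^{-k/2}&\text{for }\mathcal U_{\rm mon},\\[2pt](2k)^{-k/2}&\text{for }\mathcal U_{\rm all}.\end{cases} \tag{6.1}
$$
The choices $k=\lfloor(8\varepsilon)^{-1/3}\rfloor$ and $k=\lfloor(8\varepsilon)^{-1}\rfloor$, respectively, give $W(\varepsilon)\ge2^k$. Theorem 4.2 applies.

*Upper bounds.* For $\mathcal U_{\rm all}$, condition (5.2) holds with $\mathcal N=\{0\}$ and $k=\lceil\sigma^{-2}\rceil$. Take $\sigma^2=\varepsilon/C$.

For $\mathcal U_{\rm mon}$ we use the adaptive partitions of Birman and Solomjak [6]. Fix an integer $M\ge1$ and regard $u$ as a step function on $[0,1)$. Starting from $[0,1)$, bisect a dyadic interval $I$ whenever $|I|(\operatorname{osc}_Iu)^2>M^{-3}$. The oscillations over disjoint intervals sum to at most one. So at depth $l$, at most $\min(2^l,M^{3/2}2^{-l/2})$ intervals are bisected. Summing over $l$ gives at most $6M$ bisections, and at most $7M$ final intervals.

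On each final interval, replace $u$ by its value at the left endpoint, rounded down to a multiple of $1/M$. The $L^2$ error is at most
$$
\sqrt{7M\cdot M^{-3}}+1/M\le4/M .
$$
There are at most $4^{6M+1}$ dyadic partitions with at most $6M$ bisections. Each carries at most $\binom{8M}M\le2^{8M}$ monotone staircases with these levels. The total is at most $e^{16M}$.

Let $\mathcal N$ consist of these staircases, averaged over each time step. Averaging does not increase their distance to $u$. Then (5.2) holds with $k=16M$ and $\sigma=M^{-3/2}$. Theorem 5.3 gives accuracy $CM^{-3}$ with $\lceil8e^{80M}\rceil$ trials, and we take $M=\lceil(C/\varepsilon)^{1/3}\rceil$. ∎

### 6.2 The advection equation

The systems of Corollary 3.4 have time-dependent control fields. For the two classes above, an autonomous PDE is just as hard. Consider $\partial_ty+\partial_\xi y=b(\xi)u(t)$ on a circle, discretized by the upwind scheme with Courant number one. In orthonormal coordinates, $S$ is the cyclic shift of $\mathbb R^{2N}$, $F_j=0$ and $G_j=b$.

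**Proposition 6.2.** *The lower bounds of Theorem 6.1 hold, with other constants, already for this system, with $x=0$, $\ell_j=0$, $\gamma=0$, an actuator $b$ of norm one depending on $\varepsilon$, and an unknown final cost satisfying (H2).*

*Proof.* With $k,h$ as above, let $b$ equal $h^{-1/2}$ on $h$ consecutive cells and vanish elsewhere. Let $v$ be the difference of two elements of $\mathcal S_k$, with block values $v_i$, extended by zero. The entries of the difference of the final states are $\Delta t\,h^{-1/2}$ times the sums of $v$ over windows of $h$ consecutive steps. These sums are
$$
(h-a)v_i+av_{i+1},\qquad0\le a<h .
$$
For fixed $a$, their squares add up to at least $(h-2a)^2\sum_iv_i^2$. Since $\sum_{a=0}^{h-1}(h-2a)^2\ge h^3/3$, the squared distance between the final states is at least
$$
\tfrac13(h\Delta t)^2\sum_iv_i^2=\tfrac13h\Delta t\,\|v\|^2\ge\frac{\|v\|^2}{6k}.
$$

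A maximal $\sqrt{576k\varepsilon}$-separated subset of $\mathcal S_k$ therefore gives $\sqrt{96\varepsilon}$-separated final states. By volume comparison and (2.2), it has at least $(10^4\varepsilon)^{-k/2}\operatorname{vol}_k\mathcal S_k$ points. Choose $k$ as in the proof of Theorem 6.1, with $10^4\varepsilon$ in place of $\varepsilon$. By (6.1) there are at least $2^k$ points, and Lemma 4.1 applies. ∎

*Remark 6.3.* For general classes, the covering condition (5.2) can overestimate the complexity, which is why Theorem 4.2 is stated through volumes. Let $N$ be a power of two, and let $\mathcal U$ be the convex hull of the $N$ Walsh sequences and their negatives. These sequences are orthonormal in $\mathcal E$, so (5.2) forces $k\ge\min(\log N,1/(2\sigma^2))$.

On the other hand, an $l$-dimensional projection of $\mathcal U$ is polar to a central section of $[-1,1]^N$. Such a section has volume at least $2^l$ [21]. By the Blaschke–Santaló inequality [19], the product of the two volumes is at most $\omega_l^2$. Hence $w_l\le(\pi e/l)^l$ and $W(\varepsilon)\le\exp(\pi/\sqrt\varepsilon)$ for every $N$.

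## 7 Conclusions

Under (H1)–(H2), the worst-case number of branches needed for global optimal control over a convex class is determined, up to a constant power, by one geometric quantity of that class. In this sense, nonlinear and stiff dynamics of any dimension are no harder than a time-dependent integrator with a nonconvex final cost. On fine time grids, monotonicity lowers the logarithm of the complexity from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/3}$, and no algorithm can save more.

Our constants grow rapidly with $\Lambda$, and we make no claim about practical performance. We do not know whether the bound of Theorem 4.2 can be attained in arithmetic cost for every convex class with an efficient description.

## Appendix A. Proof of Lemma 5.2

The estimate is a form of Matsaev's weak type inequality for triangular truncation [8]. The argument follows Kolmogorov's method for conjugate functions, in the noncommutative form of [17]. We write $\mathsf s_i$ for the $i$-th largest singular value.

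Let $P$ be a real positive semidefinite matrix, and let $Z$ be the lower triangular matrix with $Z+Z^\top=2P$. We first show that
$$
\mathsf s_i(Z)\le4\operatorname{tr}P/i. \tag{A.1}
$$
Assume $t=\mathsf s_i(Z)>0$, and put $Y=Z(tI+Z)^{-1}$. By triangularity,
$$
\operatorname{tr}Y=\sum_l\frac{P_{ll}}{t+P_{ll}}\le\frac{\operatorname{tr}P}t .
$$
Every vector has the form $x=(tI+Z)y$, and
$$
x\cdot Yx=t\,y\cdot Py+|Zy|^2\ge|Yx|^2 .
$$
Summing over an orthonormal basis gives $\|Y\|_F^2\le\operatorname{tr}P/t$. On a subspace of dimension $i$ we have $|Zy|\ge t|y|$, and there $|x|\le2|Zy|=2|Yx|$. Thus $\mathsf s_i(Y)\ge1/2$, so $i/4\le\operatorname{tr}P/t$. This proves (A.1).

Put $B_j=G_j(z^j)$. In orthonormal coordinates of $\mathcal E$, the form (5.1) has matrix $(T+T^\top)/2$. The block $T_{ji}$ equals $\Delta t\,A_j^\top S^{j-i}B_i$ for $i<j$, and is zero otherwise.

Let $X_0,\eta_0,\eta_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, and set $X_{j+1}=SX_j+(I-SS^\top)^{1/2}\eta_j$. Then $\mathbb E X_jX_i^\top=S^{j-i}$ for $j\ge i$. Let $P$ be the covariance matrix of
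$$
\sqrt{\Delta t}\,\big(A_0^\top X_0,\ B_0^\top X_0,\ A_1^\top X_1,\ B_1^\top X_1,\ \dots\big),
$$
with the components in this order. By (H1),
$$
\operatorname{tr}P=\Delta t\sum_j\big(\|A_j\|_F^2+\|B_j\|_F^2\big)\le\Lambda^2(1+\bar q^2).
$$
The submatrix of $Z$ with the rows belonging to the $A_j$ and the columns belonging to the $B_i$ is exactly $2T$. By (A.1), $\mathsf s_i(T)\le2\operatorname{tr}P/i$. Weyl's inequality for singular values now gives
$$
\mu_i\le\mathsf s_i\big(\tfrac12(T+T^\top)\big)\le\mathsf s_{\lceil i/2\rceil}(T)\le4\operatorname{tr}P/i\le\tau/i .\qquad∎
$$
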